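\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\begin{frontmatter}

\title{Computational Foundation of Co-Training:\\ A Logarithmic Threshold on the Information Shared by the Views}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Co-training promises that, once a fixed labeled sample has been collected, unlabeled data can make the error as small as desired. We study when this can be done in polynomial time for linear separators in $d$ dimensions. If the two views share at most $I$ bits of pointwise information beyond the label, then $\widetilde O(d^{2}2^{I})$ labeled examples of each class suffice for every target accuracy. The algorithm needs no independence, no expansion, no margin and no assumption on the marginal distributions. Thus $O(\log d)$ shared bits can always be tolerated. This is nearly the limit. Under a subexponential lattice assumption, with $(\log d)^{1+\kappa}$ shared bits no polynomial-time learner improves on the supervised error rate $d/m$ by more than a factor $d^{o(1)}$, for any polynomial number $m\ge d$ of labels. The lower bound holds even when the expansion tends to $1$ and one label is statistically enough.
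\end{abstract}

\begin{keyword}
semi-supervised learning \sep co-training \sep linear separators \sep mutual information \sep expansion \sep computational complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

In supervised learning, accuracy is paid for with labels: halving the error of a linear separator generally takes twice as many of them. Semi-supervised learning tries to pay with unlabeled data instead. Disagreement-based approaches \cite{ZhouLi} do so by letting several classifiers teach one another. The best known is co-training \cite{BM98}, where each example has two \textit{views} and either view determines the label. Its attraction is that labels should be needed only to get started. In experiments, however, the improvement often stops after some rounds \cite{Pierce}.

Existing theory follows two lines. The first gives efficient algorithms under strong assumptions. Blum and Mitchell \cite{BM98} assumed that the views are independent given the label. Under the same assumption, Balcan and Blum \cite{BB10} learned linear separators in polynomial time from one label. Blum and Mansour \cite{BM17} relaxed independence to weak dependence, for homogeneous separators with an inverse-polynomial margin and data whose center of mass is the origin.

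The second line allows much more dependence but assumes a powerful learner. Balcan, Blum and Yang \cite{BBY} showed that \textit{expansion} is sufficient if the classifiers are never ``confident but wrong''. Later expansion-based bounds \cite{Wei,Lang} apply to classifiers that achieve a small value of a non-convex objective. Wang and Zhou \cite{WZ17} asked why co-training improves, why it stops improving, and what condition is sufficient and necessary for its success. They answered the last question for label propagation on given graphs, which is a transductive setting. The problem of finding \textit{efficient} semi-supervised algorithms without strong distributional assumptions was posed by Blum and Balcan \cite{BB07}.

\subsection{Our Focus and Main Results}

We take up the three questions of Wang and Zhou for inductive, polynomial-time learning of linear separators on arbitrary distributions. (1) When can a fixed labeled sample lead to arbitrarily high accuracy? It is enough that one view cannot confine the other, with near certainty, to a $\delta$-fraction of its class. We show that classifiers which are almost never ``confident but wrong'' can then be \textit{computed}, from $\widetilde O(d^{2}/\delta)$ labels per class. One round of co-training with them reaches any target error (Theorems~\ref{thm:confident} and \ref{thm:upper}). Views that share at most $I$ bits satisfy the condition with $\delta=2^{-I}/4$, and weakly dependent views satisfy it with $\delta=1/2$. (2) Why can the improvement stop? Under a lattice assumption, there are distributions with almost perfect expansion on which every polynomial-time learner with $m$ labels has error $d^{1-o(1)}/m$ (Theorem~\ref{thm:lower}). This is essentially the error of ignoring the unlabeled data. (3) What separates the two cases? The hard distributions share only $(\log d)^{1+\kappa}$ bits, for any fixed $\kappa>0$. So, as a worst-case condition, a logarithmic bound on the shared information is sufficient, and its exponent cannot be raised.

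\subsection{Organization}

Section~\ref{sec:upper} presents the algorithm and its guarantee. Section~\ref{sec:lower} constructs the hard distributions and proves the lower bound. Section~\ref{sec:relation} compares both results with earlier conditions, and Section~\ref{sec:conclusion} concludes.

\section{Efficient Co-Training with Dependent Views}\label{sec:upper}

An example is a triple $(x_{1},x_{2},y)\in\R^{d}\times\R^{d}\times\{-1,+1\}$ drawn from an unknown distribution $\D$. We always assume that $\D$ is \textit{separable}: there are $w_{1},w_{2}$ such that $y\ip{w_{v}}{x_{v}}>0$ for $v=1,2$ on the support of $\D$. Affine separators are covered by appending a constant coordinate. The error rate of a vector $w$ in view $v$ is $\texttt{err}_{v}(w)=P(y\ip{w}{x_{v}}\le0)$.

Coordinates are rationals of bounded bit length. Running times may depend polynomially on this length, but sample sizes do not depend on it. We write $\D^{y}$ for the law of $(x_{1},x_{2})$ given the label $y$, and $\D^{y}_{v}$ for its marginals. Both classes have probability at least $p>0$. Logarithms are to base $2$.

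\subsection{Shared Information and Diffuse Views}

\begin{definition}[Shared Information]
For a pair with label $y$, let
\[
\iota(x_{1},x_{2})=\log\frac{\D^{y}(x_{1},x_{2})}{\D^{y}_{1}(x_{1})\,\D^{y}_{2}(x_{2})}.
\]
The views share at most $I$ bits up to probability $\eta$ if $P(\iota>I)\le\eta$. When $\eta=0$ we simply say that they share at most $I$ bits.
\end{definition}

The mean of $\iota$ is the mutual information of the views given the label. Our algorithm needs only the following weaker property.

\begin{definition}[Diffuse Views]\label{def:diffuse}
$\D$ is $(\delta,\lambda,\eta)$-diffuse if for $v=1,2$ there is a set $E_{v}$ with $P(x_{v}\in E_{v})\le\eta$ such that the following holds. For every $x\notin E_{v}$ in the support of $\D^{y}_{v}$ and every set $T$ with $\D^{y}_{3-v}(T)\le\delta$,
\[
P(x_{3-v}\notin T\mid x_{v}=x)\ge\lambda .
\]
\end{definition}

\begin{proposition}\label{pro:examples}
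(i) If the views share at most $I$ bits up to probability $\eta$, then $\D$ is $(2^{-I}/4,\,1/2,\,4\eta)$-diffuse.

(ii) If $\D^{y}\ge\lambda\,\D^{y}_{1}\times\D^{y}_{2}$ pointwise for both $y$, then $\D$ is $(1/2,\,\lambda/2,\,0)$-diffuse.

(iii) Suppose each class is a mixture of hidden topics of weight at least $1/K$ each, and the views are independent given the class and the topic. Then they share at most $\log K$ bits.
\end{proposition}

\begin{proof}
(i) Let $E_{v}=\{x:P(\iota>I\mid x_{v}=x)>1/4\}$. Its probability is at most $4\eta$ by Markov's inequality. For $x\notin E_{v}$,
\[
P(x_{3-v}\in T\mid x_{v}=x)\le 1/4+2^{I}\D^{y}_{3-v}(T)\le1/2 .
\]
(ii) We have $P(x_{3-v}\notin T\mid x_{v}=x)\ge\lambda(1-\D^{y}_{3-v}(T))$.

(iii) Within a class, summing over topics $h$ gives $2^{\iota}=\sum_{h}P(h|x_{1})P(h|x_{2})/P(h)\le K$.
\end{proof}

We use one standard fact about samples.

\begin{lemma}[\cite{BEHW}]\label{lem:net}
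Let a family of sets have at most $\Pi$ distinct traces on any $2k$ points, and let $k\ge8/\epsilon$. The probability that some member of mass greater than $\epsilon$ contains none of $k$ independent sample points is at most $2\Pi\,2^{-\epsilon k/2}$.
\end{lemma}

By Sauer's lemma, the open homogeneous halfspaces of $\R^{D}$ have at most $(M+1)^{D}$ traces on $M$ points, and so do their complements. Fix a confidence parameter $\xi\in(0,1)$. Let $\Gamma(D,\epsilon)$ be the least integer $k\ge8/\epsilon$ with $2(2k^{2}+1)^{D}2^{-\epsilon k/2}\le\xi/20$. Then
\[
\Gamma(D,\epsilon)=O\Big(\frac{D\log(2D/\epsilon)+\log(1/\xi)}{\epsilon}\Big).
\]

\subsection{Computing Classifiers That Are Not ``Confident but Wrong''}

Algorithm~\ref{alg:main} first learns the relation ``these two instances have the same label''. This relation is linear in the outer product of the views, a linearization also used in \cite{BM17}. Unlabeled pairs are free positive examples of it, and only its negative examples cost labels. So its error on true pairs can be made far smaller than its error on pairs from different classes. We exploit this asymmetry by predicting a label only when the instance is declared \textit{different from every} reference example of the opposite class. The resulting classifiers may abstain, in the spirit of reliable learning \cite{RS88}.

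\begin{algorithm}[t]
\caption{Co-training by exclusion}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Labeled data $L$, unlabeled data $U_{1}$ and $U_{2}$, and an integer $k$.
\ENSURE Linear separators $\widehat w_{1}$ and $\widehat w_{2}$.
\STATE Let $Z^{y}$ consist of the first $k$ examples of class $y$ in $L$.
\STATE By linear programming, find $W\in\R^{d\times d}$ such that $x_{1}^{\top}Wx_{2}\ge1$ for all $(x_{1},x_{2})\in U_{1}$, and $x_{1}^{\top}Wx'_{2}\le-1$ for all $(x_{1},x_{2},y),(x'_{1},x'_{2},y')\in L$ with $y\ne y'$.
\STATE For $y=\pm1$, define
\[
C_{1}^{y}=\{x:x^{\top}Wz_{2}<0\ \ \forall z\in Z^{-y}\},\quad
C_{2}^{y}=\{x:z_{1}^{\top}Wx<0\ \ \forall z\in Z^{-y}\}.
\]
Let $g_{v}$ predict $+1$ on $C_{v}^{+1}$, predict $-1$ on $C_{v}^{-1}\setminus C_{v}^{+1}$, and abstain elsewhere.
\STATE For $v=1,2$, find by linear programming $\widehat w_{v}$ such that $g_{3-v}(x_{3-v})\ip{\widehat w_{v}}{x_{v}}\ge1$ for all pairs in $U_{2}$ on which $g_{3-v}$ does not abstain.
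\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:confident}
Suppose $\D$ is $(\delta,\lambda,\eta)$-diffuse and $\epsilon_{1}\in(0,1)$. In Algorithm~\ref{alg:main}, let $k=\Gamma(d^{2},\delta)$, $|L|\ge4k/p$ and $|U_{1}|=\Gamma(d^{2},\epsilon_{1})$. With probability at least $1-\xi/2$, for $v=1,2$,
\begin{align}
\D^{y}_{v}(C^{y}_{v})&\ge1-\delta\qquad(y=\pm1),\label{eq:cover}\\
P\big(g_{v}(x_{v})=-y\big)&\le\eta+\epsilon_{1}/\lambda.\label{eq:sound}
\end{align}
\end{theorem}

\begin{proof}
A large multiple of $w_{1}w_{2}^{\top}$ satisfies the constraints of step 2, so $W$ exists. By the Chernoff bound, $L$ contains at least $2k$ examples of each class, except with probability $2e^{-k/2}\le\xi/20$. Condition on such a sequence of labels. We apply Lemma~\ref{lem:net} nine times, each time with failure probability at most $\xi/20$.

(a) Fix $v$ and $y$, and condition on $Z^{-y}$. As $W$ varies, the trace of $C^{y}_{v}$ on $2k$ points is determined by $2k^{2}$ homogeneous linear inequalities in $W$. So there are at most $(2k^{2}+1)^{d^{2}}$ traces. The $k$ examples of $Z^{y}$ are independent of $Z^{-y}$, and step 2 forces their $v$-th views into $C^{y}_{v}$. Applying the lemma to the complements of the sets $C^y_v$ gives Equation~\ref{eq:cover}. This takes four applications.

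(b) For each $v$ and $y$, every open homogeneous halfspace of $\D^{y}_{v}$-mass greater than $\delta$ contains the $v$-th view of an example in $Z^{y}$. This takes four more.

(c) Applying the lemma to $U_{1}$ and to halfspaces in $\R^{d^{2}}$ gives $P(x_{1}^{\top}Wx_{2}\le0)\le\epsilon_{1}$.

Now let $x\notin E_{1}$ be a first view with label $y$ and $g_{1}(x)=-y$. Then $x\in C_{1}^{-y}$, so the halfspace $T=\{x_{2}:x^{\top}Wx_{2}>0\}$ contains no second view from $Z^{y}$. By (b), $\D^{y}_{2}(T)\le\delta$. Definition~\ref{def:diffuse} gives $P(x^{\top}Wx_{2}\le0\mid x_{1}=x)\ge\lambda$. Summing over all such $x$ and using (c),
\[
\lambda\,P\big(g_{1}(x_{1})=-y,\ x_{1}\notin E_{1}\big)\le\epsilon_{1}.
\]
This proves Equation~\ref{eq:sound} for $v=1$. The case $v=2$ is symmetric.
\end{proof}

\noindent\textbf{Remark:} The two resources have separate roles. Labels control how often $g_{v}$ abstains. Unlabeled data control how often it is wrong, even on regions far too rare to contain a labeled example.

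\subsection{Upper Bounds on Error Rates}

\begin{theorem}\label{thm:upper}
Let $\epsilon\in(0,1)$ and $u=\Gamma(d,\lambda\epsilon/2)$. Suppose $\D$ is $(\delta,\lambda,\eta)$-diffuse with $\eta\le\xi/(10u)$. Run Algorithm~\ref{alg:main} with $k=\Gamma(d^{2},\delta)$, $|U_{1}|=\Gamma(d^{2},\lambda\xi/(10u))$, $|U_{2}|=u$ and
\[
|L|=\lceil4k/p\rceil=O\Big(\frac{d^{2}\log(2d/\delta)+\log(1/\xi)}{p\,\delta}\Big).
\]
Then with probability at least $1-\xi$, $\texttt{err}_{v}(\widehat w_{v})\le\epsilon$ for $v=1,2$. The running time is polynomial in $d$, $1/p$, $1/\delta$, $1/\lambda$, $1/\epsilon$ and $1/\xi$.
\end{theorem}

\begin{proof}
Condition on the conclusion of Theorem~\ref{thm:confident}, with $\epsilon_{1}=\lambda\xi/(10u)$. By Equation~\ref{eq:sound}, the probability that some pseudo-label in step 4 is wrong is at most $2u(\eta+\epsilon_{1}/\lambda)\le2\xi/5$. If none is wrong, multiples of $w_{1}$ and $w_{2}$ satisfy the constraints of step 4.

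For $w\in\R^{d}$, let $R_{w}$ be the event that $y\ip{w}{x_{v}}\le0$ and $g_{3-v}$ does not abstain. These events have at most $(2u+1)^{d}$ traces on $2u$ examples. When all pseudo-labels are correct, no example of $U_{2}$ lies in $R_{\widehat w_{v}}$. By Lemma~\ref{lem:net}, $P(R_{\widehat w_{v}})\le\lambda\epsilon/2$ for both views, except with probability $\xi/10$.

By Equation~\ref{eq:cover}, the set on which $g_{3-v}$ abstains has mass at most $\delta$ in each class. Definition~\ref{def:diffuse} then gives
\[
P(R_{w})\ge\lambda\big(\texttt{err}_{v}(w)-\eta\big)\quad\text{for every }w.
\]
Hence $\texttt{err}_{v}(\widehat w_{v})\le\epsilon/2+\eta\le\epsilon$, where we used $u\ge16/\epsilon$. The failure probabilities add up to $\xi/2+2\xi/5+\xi/10=\xi$. The algorithm solves three linear programs of polynomial size.
\end{proof}

Combining Theorem~\ref{thm:upper} with Proposition~\ref{pro:examples} gives the following, where $\xi$ is a fixed constant.

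\begin{corollary}\label{cor:main}
(i) If the views share at most $I$ bits, then $\widetilde O(d^{2}2^{I}/p)$ labels suffice to reach any error $\epsilon$ in time $\mathrm{poly}(d,2^{I},1/p,1/\epsilon)$.

(ii) If $\D^{y}\ge\lambda\,\D^{y}_{1}\times\D^{y}_{2}$ for both $y$, then $\widetilde O(d^{2}/p)$ labels suffice to reach any error $\epsilon$ in time $\mathrm{poly}(d,1/\lambda,1/p,1/\epsilon)$.

(iii) Suppose $p\ge d^{-O(1)}$ and the views share $O(\log d)$ bits up to probability $d^{-\omega(1)}$. Then one fixed polynomial number of labels suffices to reach error $d^{-c}$ in polynomial time, for every constant $c$ and all large $d$.
\end{corollary}

\noindent\textbf{Remark:} The number of labels depends on neither $\epsilon$ nor $\lambda$. The labels can be replaced by any initial classifier with error at most $\xi/|L|$, since it labels $L$ correctly with probability at least $1-\xi$. The results also apply after a polynomial-size feature map, and so cover decision lists and polynomial threshold functions of constant degree.

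The factor $2^{I}$ in (i) is unavoidable. Let the two views be equal and uniform on $2^{I}$ points of a line, with the target threshold just left or just right of a middle point. Unlabeled data do not distinguish the two targets. Error below $2^{-I}$ therefore requires seeing the label of that point, which takes $\Omega(2^{I})$ labeled examples.

\section{Why Improvement Can Stop Despite Expansion}\label{sec:lower}

We now show that expansion cannot take the place of a bound on shared information. We use a spectral form of expansion.

\begin{definition}[Maximal Correlation]
$\rho(\D)$ is the least $\rho\ge0$ such that, under both $\D^{+1}$ and $\D^{-1}$, all real functions $f,g$ satisfy
\[
|\operatorname{Cov}(f(x_{1}),g(x_{2}))|\le\rho\sqrt{\Var f(x_{1})\Var g(x_{2})}.
\]
\end{definition}

Conditional independence is the case $\rho=0$. Call $\D$ \textit{symmetric} if $(x_{1},x_{2},y)$ and $(-x_{1},-x_{2},-y)$ have the same law.

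\begin{proposition}\label{pro:rho}
(i) Within each class, for all events $S_{1}$ on the first view and $S_{2}$ on the second,
\[
P(S_{1}\oplus S_{2})\ge(1-\rho(\D))\min\big[P(S_{1}\wedge S_{2}),P(\overline{S_{1}}\wedge\overline{S_{2}})\big].
\]
(ii) Let $\D$ be symmetric with $\rho(\D)\le1/2$. Suppose $P(\ip{w'_{1}}{x_{1}}\ip{w'_{2}}{x_{2}}\le0)\le\epsilon<1/20$. Then for each $v$, one of $\pm w'_{v}$ has error at most $16\epsilon$.
\end{proposition}

\begin{proof}
Within a class, $\mathbb E(f-g)^{2}\ge(1-\rho)(\Var f+\Var g)+(\mathbb Ef-\mathbb Eg)^{2}$.

(i) For indicators with means $a$ and $b$, the right side is at least $(1-\rho)(a(1-b)+(1-a)b)\ge(1-\rho)\min[b,1-b]$.

(ii) Take $f=\sign\ip{w'_{1}}{x_{1}}$ and $g=\sign\ip{w'_{2}}{x_{2}}$. By symmetry, $\mathbb E(f-g)^{2}\le4\epsilon$ in each class, so $\Var f\le8\epsilon$. Two independent copies of $f$ thus differ with probability at most $16\epsilon$. Hence $f$ takes one value with probability at least $1-16\epsilon$ on the positive class. This value is not $0$, and by symmetry $f$ takes the opposite value equally often on the negative class. The same holds for $g$.
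\end{proof}

\noindent\textbf{Remark:} Part (i) is the $\alpha$-expansion of \cite{BBY} with $\alpha=1-\rho(\D)$. In the situation of part (ii), exhaustive search for two separators that agree on $\Gamma(d^{2},\epsilon)$ unlabeled pairs finds the target up to sign, and one label fixes the sign. Any obstacle is therefore computational.

Our source of hardness is continuous learning with errors (CLWE) \cite{BRST}. Write $[x]$ for the representative of $x$ modulo $1$ in $[-1/2,1/2)$. Put $\gamma=2\sqrt n$ and $\beta=n^{-9}$. For a unit vector $s\in\R^{n}$, a \textit{CLWE sample} is $(a,[\gamma\ip{s}{a}+e])$, with independent $a\sim\mathcal N(0,I_{n})$ and $e\sim\mathcal N(0,\beta^{2})$. In a \textit{null sample}, the second entry is uniform and independent of $a$.

\begin{assumption}\label{ass:clwe}
For every constant $c<1$, no randomized algorithm running in time $2^{n^{c}}$ distinguishes CLWE samples with a uniformly random secret from null samples with advantage $1/10$ for infinitely many $n$.
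\end{assumption}

Worst-case lattice problems and standard LWE reduce to CLWE \cite{BRST,GVV}. Its subexponential hardness also underlies Tiegel's lower bound for agnostic learning of halfspaces \cite{Tiegel}.

\subsection{A Chain of Levels}\label{sec:chain}

We borrow from \cite{DK22,DKMR,Tiegel} the idea of decoding a hidden periodic structure, on a limited range, by a low-degree polynomial. In those works the examples outside that range become label noise. Here there must be no noise at all, the two views must always agree, and every set must expand.

The label will be the sign of $\tau+\theta$, where $\tau$ is a hidden integer and $\theta$ is an offset determined mainly by a \textit{level}. At level $0$ the label is hard to predict. At the outermost levels it is constant. The levels overlap and become heavier toward the two ends, which will give expansion. Each view determines $\tau$ approximately, through one of two nearly parallel lattice directions. This reveals the label except in a short window, and inside the window the label is written in a fractional part. It is written there without knowing the secret, as in the encryption of key-dependent linear messages \cite{ACPS}.

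Fix a rational $\nu\in(0,1/10)$. All inequalities below are for sufficiently large $n$. Set
\begin{gather*}
N=\lceil n^{\nu}\rceil,\qquad \Delta=2N\lceil20n/N^{2}\rceil,\qquad H=\lceil5nN/\Delta\rceil+2,\qquad q=2^{\lceil n^{1-9\nu}\rceil},\\
c_{1}=(N,1),\qquad c_{2}=(N+1,1),\qquad\omega_{1}=1,\qquad\omega_{2}=N/(N+1).
\end{gather*}
Then $40n/N\le\Delta\le41n/N$ and $H=O(N^{2})$. Also $\Delta$ is even and $\Delta/\omega_{v}$ is an integer. Let $\pi$ be the distribution on $\{-H,\dots,H\}$ with $\pi_{\ell}$ proportional to $q^{3|\ell|}$. Let $\Theta_{\ell}$ be the set of the $\Delta$ elements of $\mathbb Z+\frac12$ within distance $\Delta/2$ of $\ell\Delta$. Algorithm~\ref{alg:chain} generates a pair of \textit{codes}. It does not use the secret.

\begin{algorithm}[t]
\caption{Generating a pair of codes}\label{alg:chain}
\begin{algorithmic}[1]
\REQUIRE Two samples, written as $A\in\R^{n\times2}$ and $z\in[-1/2,1/2)^{2}$.
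\ENSURE Codes $\chi_{1},\chi_{2}\in\R^{n+2}$.
\STATE Draw a level $\ell\sim\pi$, and draw $\theta$ uniformly from $\Theta_{\ell}$.
\FOR{$v=1,2$ independently}
\STATE With probability $1-1/q$, view $v$ is \textit{regular}: set $k_{v}=\ell$ and draw $t_{v}$ uniformly from $[n^{-3},2n^{-3}]$.
\STATE Otherwise it is \textit{irregular}: draw $k_{v}$ uniformly from $\{\ell-1,\ell+1\}$ and $t_{v}$ uniformly from $[n^{-6},2n^{-3}]$.
\STATE Set $u_{v}=A(c_{v}-t_{v}c_{1})$, \ $b_{v}=[\ip{c_{v}-t_{v}c_{1}}{z}+t_{v}\theta]$, \ $\chi_{v}=(u_{v},b_{v},k_{v})$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Suppose the input consists of CLWE samples with a fixed secret $s$. Then $z=\psi+e-j$, where $\psi=\gamma A^{\top}s$, $e\in\R^{2}$ is the noise and $j\in\mathbb Z^{2}$. Define
\[
\tau=\ip{c_{1}}{j},\qquad\mu=\tau+\theta\in\mathbb Z+\tfrac12,\qquad y=\sign\mu .
\]
Let $\G$ be the event that $\|A\|_{F}\le2\sqrt n$ and $\|e\|_{\infty}\le\beta\sqrt n$. Gaussian tail bounds give $P(\G)=1-e^{-\Omega(n)}$. Call a code \textit{terminal} if $|k_{v}|\ge H$.

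\begin{lemma}\label{lem:basic}
On $\G$ the following hold for $v=1,2$.

(i) $|\tau-\ip{c_{1}}{\psi}|\le N$, \ $|\tau|\le5nN$, and $|\tau-\omega_{v}\gamma\ip{s}{u_{v}}|\le\Delta/8$.

(ii) The phase $\phi_{v}=[b_{v}-\gamma\ip{s}{u_{v}}]$ satisfies
\begin{equation}\label{eq:phase}
\phi_{v}=t_{v}(\mu-\ip{c_{1}}{e})+\ip{c_{v}}{e},\qquad n^{-6}/4\le y\phi_{v}\le1/8 .
\end{equation}

(iii) If $\chi_{v}$ is terminal, then $y=\sign k_{v}$.
\end{lemma}

\begin{proof}
(i) We have $\tau-\ip{c_{1}}{\psi}=\ip{c_{1}}{e-z}$ and $\|\psi\|\le4n$, which give the first two bounds. Next, $\gamma\ip{s}{u_{v}}=\ip{c_{v}}{\psi}-t_{v}\ip{c_{1}}{\psi}$, and the last term has absolute value at most $1$. Since $\|\omega_{v}c_{v}-c_{1}\|\le1/N$, the third quantity is at most $N+4n/N+1\le\Delta/8$.

(ii) Since $\ip{c_{v}}{j}$ is an integer, modulo $1$ we have
\[
b_{v}-\gamma\ip{s}{u_{v}}\equiv\ip{c_{v}-t_{v}c_{1}}{e-j}+t_{v}\theta\equiv t_{v}(\mu-\ip{c_{1}}{e})+\ip{c_{v}}{e}.
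\]
Both noise terms are at most $n^{-8}$ in absolute value, and $1/2\le|\mu|=O(nN)$. So $y$ times the right side lies in $[n^{-6}/4,1/8]$. In particular the right side equals $\phi_{v}$.

(iii) Here $|\ell|\ge H-1$, and $\ell$ has the sign of $k_{v}$. Thus $|\theta|>(H-3/2)\Delta>5nN\ge|\tau|$.
\end{proof}

Let $r=12\Delta+3$ and $Q=n^{7r}$. Round each coordinate of a code to the nearest multiple of $n^{-8}$. Let $\Phi(\chi)$ be the vector of all monomials of odd degree at most $r$ in the rounded coordinates.

\begin{lemma}\label{lem:separable}
$\Phi$ has at most $Q$ coordinates. There are vectors $w_{1}(s),w_{2}(s)$ of norm at most $Q$ such that, on $\G$,
\[
\|\Phi(\chi_{v})\|\le Q,\qquad y\ip{w_{v}(s)}{\Phi(\chi_{v})}\ge1/Q .
\]
\end{lemma}

\begin{proof}
Consider the linear form $S_{v}(u,b,k)=\gamma\ip{s}{u}-b+k\Delta/\omega_{v}$. By the definition of the phase, $S_{v}(\chi_{v})=i-\phi_{v}$ for an integer $i$. By Lemma~\ref{lem:basic}(i),
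\[
|\omega_{v}S_{v}(\chi_{v})-\mu|\le\Delta/8+1/2+|k_{v}\Delta-\theta|<2\Delta .
\]
So if $|i|>3\Delta$, then $\sign i=y$. Rounding changes $S_{v}$ by at most $(2n+1)n^{-8}$. Its value $S$ on the rounded code is therefore $i-\phi'$ with $n^{-6}/8\le y\phi'\le1/4$.

Let
\[
F(S)=\prod_{h=-6\Delta-1}^{6\Delta+1}(S-h/2).
\]
This is an odd polynomial of degree $r$. It changes from positive to negative at every integer in $[-3\Delta,3\Delta]$, and it has the sign of $S$ when $|S|>3\Delta+1/2$. Hence $F(S)$ has sign $y$, whether $|i|\le3\Delta$ or $|i|>3\Delta$. Each factor has absolute value at least $n^{-7}$, so $yF(S)\ge1/Q$.

Let $w_{v}(s)$ be the coefficient vector of $F\circ S_{v}$. The coefficients of each factor have $\ell_{1}$ norm at most $n^{2}$, so $\|w_{v}(s)\|\le n^{2r}$. There are at most $(n+3)^{r}$ monomials, and on $\G$ each rounded coordinate is at most $n$ in absolute value. This gives the remaining bounds.
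\end{proof}

\subsection{Expansion of the Chain}

We will assign every pair of non-terminal codes to one of its two views, so that the pairs assigned to a code form only a tiny part of all pairs containing that code. A code of level $\ell$ and label $y$ can also be produced at level $\ell+y$. When $\ell y\ge0$, that level is much heavier. When $\ell y<0$ it is lighter, and we need to know that the pair is very unusual as seen from one of its views.

Let $p_{v}\in\R^{2}$ be a unit vector orthogonal to $c_{v}-t_{v}c_{1}$. Put $B=\sqrt n/(5N^{4})$, and call view $v$ \textit{atypical} if $|s^{\top}Ap_{v}|\ge B$.

\begin{lemma}\label{lem:atypical}
On $\G$, if $\ell y<0$, then at least one view is atypical.
\end{lemma}

\begin{proof}
Here $\tau+\theta$ and $\theta$ have opposite signs, so $|\tau|>|\theta|>\Delta/2$. By Lemma~\ref{lem:basic}(i), $|\ip{c_{1}}{\psi}|\ge\Delta/3$, and hence $\|A^{\top}s\|\ge\Delta/(6\gamma N)$.

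The vectors $c_{1}-t_{1}c_{1}$ and $c_{2}-t_{2}c_{1}$ have norms at most $2N$, and their determinant is $-(1-t_{1})$. So $|\det(p_{1},p_{2})|\ge1/(8N^{2})$. By Cramer's rule, every $x\in\R^{2}$ satisfies $\|x\|\,|\det(p_{1},p_{2})|\le|\ip{x}{p_{1}}|+|\ip{x}{p_{2}}|$. Taking $x=A^{\top}s$,
\[
\max_{v}|s^{\top}Ap_{v}|\ge\frac{\Delta}{96\gamma N^{3}}\ge B. \qedhere
\]
\end{proof}

Let $O_{v}$ be the event that $\chi_{v}$ is not terminal and at least one of the following holds:
\begin{itemize}
\item[(a)] view $3-v$ is irregular;
\item[(b)] view $v$ is regular and $\ell y\ge0$;
\item[(c)] view $v$ is regular and atypical, and $\ell y<0$.
\end{itemize}
By Lemma~\ref{lem:atypical}, on $\G$ every pair of non-terminal codes lies in $O_{1}\cup O_{2}$.

\begin{lemma}\label{lem:charge}
For every $s$ and $v=1,2$, almost surely $P(O_{v}\mid\chi_{v},\G)\le2/q$.
\end{lemma}

\begin{proof}
Event (a) has probability $1/q$ and is independent of $(\chi_{v},\G)$. It remains to bound (b) and (c).

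Given $s$, the code determines and is determined by $(u_{v},\phi_{v},k_{v})$. Fix values $(u,\phi,k)$ with $|k|\le H-1$. They determine $y=\sign\phi$. Also fix the noise $e$, with $\|e\|_{\infty}\le\beta\sqrt n$. We compare two parts of the density of $(u_{v},\phi_{v})$ at $(u,\phi)$, both restricted to $\G\cap\{k_{v}=k\}$. The part $f_{0}$ comes from outcomes where view $v$ is regular, so that $\ell=k$. The part $f_{1}$ comes from outcomes where view $v$ is irregular and $\ell=k+y$. We may assume $f_{0}>0$.

\textit{The density of $u_{v}$.} Given $t_{v}=t$, let $\sigma_{t}=\|c_{v}-tc_{1}\|$. The vectors $u_{v}/\sigma_{t}$ and $\zeta=Ap_{v}$ are independent standard Gaussians, and their squared norms add up to $\|A\|_{F}^{2}$. So the density of $u_{v}$, restricted to $\G$, is
\[
\Lambda_{t}(u)=(2\pi\sigma_{t}^{2})^{-n/2}e^{-\|u\|^{2}/(2\sigma_{t}^{2})}\,P\big(\|\zeta\|^{2}\le4n-\|u\|^{2}/\sigma_{t}^{2}\big).
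\]
On $[0,2n^{-3}]$ the norm $\sigma_{t}$ decreases in $t$ and stays above $(1-2n^{-3})\sigma_{0}$. The last two factors of $\Lambda_{t}$ are non-decreasing in $\sigma_{t}$. Therefore
\begin{equation}\label{eq:monotone}
\Lambda_{t}(u)\le2\Lambda_{t'}(u)\qquad\text{for }0\le t'\le t\le2n^{-3}.
\end{equation}
The probability that $\zeta$ lies in a centered ball, given $\ip{s}{\zeta}$, is non-increasing in $|\ip{s}{\zeta}|$. So requiring view $v$ to be atypical multiplies $\Lambda_{t}(u)$ by at most $P(|\ip{s}{\zeta}|\ge B)\le2e^{-B^{2}/2}$.

\textit{The possible values of $\mu$.} Let $M=\omega_{v}\gamma\ip{s}{u}$. By Lemma~\ref{lem:basic}(i), every outcome in $\G$ with $u_{v}=u$ has $|\tau-M|\le\Delta/8$. Given $A$, $e$, $\ell$ and $t_{v}$, the variable $\mu$ is uniform on $\tau+\Theta_{\ell}$. Put $e'=\ip{c_{1}}{e}$. By Equation~\ref{eq:phase}, a value $\mu$ produces the phase $\phi$ exactly when $t_{v}$ equals
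\[
t(\mu)=\frac{\phi-\ip{c_{v}}{e}}{\mu-e'},
\]
and the change of variable from $t_{v}$ to $\phi_{v}$ contributes the factor $1/|\mu-e'|$.

The values of $\mu$ that contribute to $f_{0}$ satisfy
\[
\sign\mu=y,\qquad|\mu-M-k\Delta|\le5\Delta/8,\qquad n^{-3}\le t(\mu)\le2n^{-3}.
\]
There are at most $2\Delta$ of them. Choose $\mu^{*}\in\mathbb Z+\frac12$ within distance $1/2$ of $M+(k+y)\Delta$, and let $t^{*}=t(\mu^{*})$. For every contributing $\mu$ we have $y\mu^{*}>y\mu$, $|\mu-e'|\ge1/4$ and $|\mu^{*}-e'|\le n^{2}$. Hence
\[
n^{-6}\le t^{*}=t(\mu)\,\frac{\mu-e'}{\mu^{*}-e'}\le t(\mu).
\]
So $t^{*}$ is an admissible value for an irregular view. Moreover, $\mu^{*}-\tau\in\Theta_{k+y}$ for every outcome in $\G$ with $u_{v}=u$. Thus at level $k+y$ the value $\mu^{*}$ has conditional probability exactly $1/\Delta$.

\textit{The comparison.} Using Equation~\ref{eq:monotone},
\begin{align*}
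f_{0}&\le\pi_{k}\sum_{\mu}\frac1\Delta\cdot\frac{n^{3}}{|\mu-e'|}\,\Lambda_{t(\mu)}(u)\le16n^{3}\pi_{k}\Lambda_{t^{*}}(u),\\
f_{1}&\ge\pi_{k+y}\cdot\frac1{2q}\cdot\frac1\Delta\cdot\frac{n^{3}/2}{n^{2}}\,\Lambda_{t^{*}}(u).
\end{align*}
Since $64\Delta\le n$, we get $f_{0}\le qn^{3}(\pi_{k}/\pi_{k+y})f_{1}$.

If $ky\ge0$, only (b) can occur and $\pi_{k}/\pi_{k+y}=q^{-3}$. Its density is at most $n^{3}q^{-2}f_{1}\le f_{1}/q$. If $ky<0$, only (c) can occur and $\pi_{k}/\pi_{k+y}=q^{3}$. Its density is at most $2e^{-B^{2}/2}n^{3}q^{4}f_{1}$. This is again at most $f_{1}/q$, because $B^{2}=\Omega(n^{1-8\nu})$ and $\log q=O(n^{1-9\nu})$.

As $f_{1}$ is part of the total density of the code, integrating over $e$ shows that (b) or (c) has conditional probability at most $1/q$.
\end{proof}

\subsection{Lower Bound on Error Rates}

A learner in the next theorem may draw as many unlabeled pairs as its running time allows. It may output any polynomial-time classifier, including one that combines both views.

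\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass:clwe} holds. Fix $\kappa\in(0,1)$ and a function $m=m(d)$, computable in time $\mathrm{poly}(d)$, with $d\le m\le d^{O(1)}$. For an infinite set of dimensions $d$ there are a number $\epsilon_{d}=d^{1-o(1)}/m$ and a family of separable distributions, each of which has the following properties.
\begin{itemize}
\item[(1)] It is symmetric, and $y\ip{w_{v}}{x_{v}}\ge\|w_{v}\|\max\|x_{v}\|/d$ on its support.
\item[(2)] Its maximal correlation is at most $2^{-(\log d)^{1-\kappa}}$.
\item[(3)] Its views share at most $(\log d)^{1+\kappa}$ bits up to probability $d^{-\omega(1)}$.
\end{itemize}
For every learner that receives $m$ labeled examples and runs in time $\mathrm{poly}(d)$, and every sufficiently large such $d$, there is a member of the family on which the learner's error exceeds $\epsilon_{d}$ with probability at least $1/2$.
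\end{theorem}

\begin{proof}
We may take $\kappa$ rational. Set $\nu=\kappa/10$ and
\[
d=2^{\lceil n^{1-\nu/2}\rceil},\qquad J=\Big\lfloor\frac{d}{qQ}\Big\rfloor,\qquad\epsilon_{d}=\frac{J\pi_{0}}{10^{4}m}.
\]
We have $\log Q=O(n^{1-\nu}\log n)$ and $\log(1/\pi_{0})=O(H\log q)=O(n^{1-7\nu})$. So $q$, $Q$ and $1/\pi_{0}$ are all $d^{o(1)}$, and $\epsilon_{d}=d^{1-o(1)}/m$.

Reserve $J$ disjoint blocks of $Q$ coordinates in $\R^{d}$, and let $o$ be the unit vector of one further coordinate. For secrets $s_{1},\dots,s_{J}$, define $\D$ as follows. Each block $i$ is chosen with probability $1/(100m)$. In that case run Algorithm~\ref{alg:chain} with secret $s_{i}$, conditioned on $\G$, and use the label $y=\sign\mu$. If $\chi_{v}$ is terminal, put $x_{v}=(\sign k_{v})\,o$. Otherwise let $x_{v}$ be $\Phi(\chi_{v})$ placed in block $i$, with zeros elsewhere. If no block is chosen, output $(yo,yo,y)$ for a uniform $y$.

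\textit{Property (1).} Negating $A$, $e$, $\ell$, $\theta$, $k_{1}$ and $k_{2}$ preserves their joint law and almost surely negates the example. So $\D$ is symmetric. Let $w_{v}$ equal $w_{v}(s_{i})$ on block $i$ and have coefficient $1$ on $o$. By Lemmas~\ref{lem:basic}(iii) and \ref{lem:separable},
\[
y\ip{w_{v}}{x_{v}}\ge1/Q,\qquad\|x_{v}\|\le Q,\qquad\|w_{v}\|\le2Q\sqrt J .
\]
The margin bound follows from $2Q^{3}\sqrt J\le d$.

\textit{Property (2).} Work within class $y$, and let $f(x_{1})$ and $g(x_{2})$ have variance $1$. Subtract constants so that $f(yo)=g(yo)=0$. By symmetry, the probability that a block is chosen is still $J/(100m)\le1/q$. By the Cauchy--Schwarz inequality, $(\mathbb Ef)^{2}\le\mathbb Ef^{2}/q$. Hence $\mathbb Ef^{2}\le2$ and $(\mathbb Ef)^{2}\le2/q$, and likewise for $g$.

The product $fg$ vanishes unless a block is chosen and $O_{1}\cup O_{2}$ occurs. Given the block, the code $\chi_{1}$ determines both $x_{1}$ and $y$. So Lemma~\ref{lem:charge} gives
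\[
\mathbb E\big[|fg|\mathbf 1_{O_{1}}\big]\le\sqrt{\mathbb E[f^{2}\mathbf 1_{O_{1}}]\;\mathbb Eg^{2}}\le2\sqrt{2/q},
\]
and the same holds for $O_{2}$. Thus $\rho(\D)\le4\sqrt{2/q}+2/q\le8/\sqrt q$. This is at most $2^{-(\log d)^{1-\kappa}}$, since $(\log d)^{1-\kappa}\le n^{1-10\nu}$.

\textit{Property (3).} Because of the rounding, $x_{2}$ takes at most $2^{O(n\log n)}$ values. Since $2^{\iota}\le1/\D^{y}_{2}(x_{2})$, we get $P(\iota>I)\le2^{O(n\log n)-I}$. For $I=(\log d)^{1+\kappa}\ge n^{1+9\nu}$ this is $d^{-\omega(1)}$.

\textit{The reduction.} Suppose that, for infinitely many of these $d$, a learner has error at most $\epsilon_{d}$ with probability at least $1/2$ on every member of the family. We build a distinguisher.\footnote{Real numbers are handled to $\mathrm{poly}(n)$ bits. This changes each rounded example with probability $2^{-\Omega(n)}$, which is negligible over $\mathrm{poly}(d)$ examples.} It picks a uniform block $i^{*}$ and draws uniform secrets for all other blocks. It simulates $\D$, feeding fresh challenge samples to Algorithm~\ref{alg:chain} whenever block $i^{*}$ is chosen. It rejects if a labeled example falls in block $i^{*}$, or if the learner or its classifier exceeds its time bound. Otherwise it generates $n$ further examples from block $i^{*}$ with $\ell=0$. It accepts if the learned classifier predicts $\sign\theta$ on at least $3n/4$ of them. Its running time is $\mathrm{poly}(d)\le2^{n^{1-\nu/4}}$.

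Suppose the challenge consists of CLWE samples. Omitting the conditioning on $\G$ changes the whole experiment by $\mathrm{poly}(d)e^{-\Omega(n)}=o(1)$ in total variation. A classifier with error at most $\epsilon_{d}$ has average error at most $1/100$ over the level-$0$ parts of the $J$ blocks. So its level-$0$ error is at most $1/10$ in at least nine tenths of the blocks. If all labels were supplied, $i^{*}$ would be independent of the secrets and of the learner's run, and block $i^{*}$ would have level-$0$ error at most $1/10$ with probability at least $0.45$. A labeled example falls in that block with probability at most $0.01$. Finally, at level $0$,
\[
P(y\ne\sign\theta)\le P(|\theta|<|\tau|)\le2\,\mathbb E|\tau|/\Delta=O(N^{2}/\sqrt n)=o(1),
\]
because $\mathbb E|\tau|=O(\gamma N)$. By Hoeffding's inequality, the distinguisher accepts with probability at least $0.44-o(1)$.

Suppose the challenge consists of null samples. In a test example, $z$ is uniform on a unit square and independent of everything else. Let $C$ be the matrix with rows $c_{v}-t_{v}c_{1}$, and let $h=\theta\,C^{-1}(t_{1},t_{2})^{\top}$. Then $(b_{1},b_{2})=[C(z+h)]$ coordinatewise, and nothing else in the example depends on $\theta$. Since $|\det C|\ge1/2$, we have $\|h\|_{1}=O(\Delta Nn^{-3})=o(1)$. The total variation distance between $z+h$ and $z$ is at most $\|h\|_{1}$. So the example is $o(1)$-close to one that is independent of $\theta$. As $\sign\theta$ is uniform, any classifier predicts it with probability at most $1/2+o(1)$. The distinguisher accepts with probability $o(1)$.

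The advantage exceeds $1/10$ for infinitely many $n$, contradicting Assumption~\ref{ass:clwe}.
\end{proof}

\noindent\textbf{Remark:} A consistent linear separator trained on the $m$ labels alone has error $O(d\log m/m)$. So on these distributions unlabeled data save an efficient learner at most a factor $d^{o(1)}$, although Proposition~\ref{pro:rho} shows that one label is enough for an inefficient one. The plateau is not caused by a poor rule for selecting pseudo-labels or combining classifiers, because the theorem covers every polynomial-time rule.

\section{Relationship to Previous Results}\label{sec:relation}

\subsection{Conditional Independence}

The assumption of \cite{BM98,BB10} is the case $I=0$, and also the case $\rho=0$. These two ways of measuring the distance from independence behave very differently. Efficient learning to arbitrary accuracy survives when $I$ grows to $O(\log d)$. It can fail when $\rho$ is as small as $2^{-(\log d)^{1-\kappa}}$. Our $I$ concerns what the views say about \textit{each other}. The information-theoretic assumption of Sridharan and Kakade \cite{SK08} concerns what one view adds about the label, which is zero in our setting.

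\subsection{Weak Dependence}

Blum and Mansour \cite{BM17} bound the joint law of a class from below by a multiple of the product of its marginals. Wang and Zhou \cite{WZ17}, discussing Abney \cite{Abney}, bound it from above. Proposition~\ref{pro:examples} covers the pointwise forms of both conditions. Corollary~\ref{cor:main}(ii) removes the margin, homogeneity and centering assumptions of \cite{BM17}. The price is $\widetilde O(d^{2})$ labels per class in place of a single label.

\subsection{$\alpha$-Expansion and Connectivity}

The distributions of Theorem~\ref{thm:lower} have expansion $1-o(1)$ in both classes. They also have the margin and centering assumed in \cite{BM17}. The public points $\pm o$ even form error-free initial confident sets of total mass $1-o(1)$. Hence the guarantee of \cite{BM17} does not extend from weak dependence to expansion, and the requirement of \cite{BBY} that the classifiers \textit{remain} never ``confident but wrong'' cannot be met efficiently for linear separators in general. Each class is also connected in the population graph, so the connectivity condition of \cite{WZ17} does not carry over to efficient inductive learning. Conversely, diffuse views need not expand at all. In Proposition~\ref{pro:examples}(iii) the topics may have disjoint supports.

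\section{Discussion and Conclusion}\label{sec:conclusion}

For linear separators on arbitrary distributions, we have located the amount of dependence that efficient co-training can tolerate. With $O(\log d)$ shared bits, a fixed polynomial number of labels and three linear programs give any inverse-polynomial error. With $(\log d)^{1+\kappa}$ shared bits, unlabeled data can be almost worthless to every efficient learner, even under nearly perfect expansion.

The upper bound is unconditional but assumes that each view is exactly separable. The lower bound rests on Assumption~\ref{ass:clwe} and is a worst-case statement, so it does not say that every distribution with strongly dependent views is hard. Three questions remain open. The first is what happens under strong expansion when the shared information is $\omega(\log d)$ but $(\log d)^{1+o(1)}$. The second is whether the factor $d^{2}$ in the label bound can be reduced to $d$. The third is whether, under expansion, the factor $2^{I}$ can be paid in running time alone.

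\end{document}
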